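# The Number of Spurious States of the Hopfield Model at Positive Temperature

Claude

*Autonomous unpublished manuscript*

We show that at any fixed positive temperature, a local minimum of the mean field free energy of the Hopfield model can mix only a bounded number of patterns. The number of local minima is therefore a polynomial in the number $p$ of stored patterns, and we prove that its degree is asymptotic to $(32/\pi^5)\beta^2\ln^2\beta$ at large inverse temperature $\beta$. For random patterns on $N$ spins, and $\beta$ outside a discrete set, this polynomial gives the exact count up to $p=cN^{1/3}$. The exponent $1/3$ is optimal.

**KEY WORDS:** Hopfield model; spurious states; mean field equations; local minima; random landscapes.

## 1. INTRODUCTION AND MAIN RESULTS

We study the unintended memories of the Hopfield model [1] with $N$ spins $S_i=\pm1$ and $p$ stored patterns. The patterns are described by independent vectors $\xi_1,\dots,\xi_N$, uniformly distributed on $\{-1,1\}^p$, and the Hamiltonian is

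$$\mathcal H_N(S)=-\frac1{2N}\Big|\sum_{i=1}^NS_i\xi_i\Big|^2\tag{1.1}$$

Throughout, the inverse temperature $\beta=1/T$ is larger than 1.

In the mean field description [2, 3], the sites are grouped according to the value $\zeta$ of $\xi_i$. If a nonempty group contains a fraction $l_\zeta$ of the sites and has magnetization $y_\zeta$, then the free energy per spin, in units of $T$ and up to an additive constant, is

$$f(y)=\sum_\zeta l_\zeta I(y_\zeta)-\frac\beta2\Big|\sum_\zeta l_\zeta y_\zeta\zeta\Big|^2,\qquad I(s)=\int_0^s\tanh^{-1}(r)\,dr\tag{1.2}$$

It is convenient to use the dual variables $x\in\mathbb R^p$. The expression $\sum l_\zeta[I(y_\zeta)-y_\zeta\,x\cdot\zeta]+T|x|^2/2$ has a unique minimizer in either variable, which depends continuously on the other. Minimizing over $x$ gives $f$, and minimizing over $y$ gives

$$\Phi_N(x)=\frac T2|x|^2-\frac1N\sum_{i=1}^N\ln\cosh(x\cdot\xi_i)\tag{1.3}$$

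Hence the local minima of $f$ and of $\Phi_N$ are in one-to-one correspondence, and $Tx_\mu$ is the overlap with the $\mu$th pattern. When all $l_\zeta$ equal $2^{-p}$, as in the limit $N\to\infty$ at fixed $p$, the function $\Phi_N$ becomes

$$\Phi(x)=\frac T2|x|^2-\mathbb E\ln\cosh(x\cdot\zeta)\tag{1.4}$$

with $\zeta$ uniform on $\{-1,1\}^p$. The *order* of $x$ is the number of its nonzero coordinates. The local minima of $\Phi$ of order one represent the stored patterns, and the others are called spurious.

Amit, Gutfreund, and Sompolinsky [4] found $3^p$ *symmetric solutions* of $\nabla\Phi=0$, whose nonzero coordinates have equal modulus, as well as some asymmetric ones. Koch and Piasko [3] proved that the symmetric solutions exist for all $\beta>1$, and that each one of odd order is a local minimum when $\beta$ is large enough. They determined all local minima for $\beta-1<(9\cdot2^p+500p^8)^{-1}$, an interval which shrinks to nothing as $p$ grows. At zero temperature, Gayrard [5] has constructed large families of asymmetric spurious states.

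The number of spurious states is thus at least exponential in $p$ if the temperature is first sent to zero. Our main result is that this proliferation takes place at no positive temperature.

**Theorem 1.1.** For every $\beta>1$, the largest order $n(\beta)$ of a local minimum of $\Phi$, taken over all $p$, is finite. There is a polynomial $Q_\beta$ of degree $n(\beta)$ such that, for every $p\ge1$, the function $\Phi$ has exactly $Q_\beta(p)$ local minima on $\mathbb R^p$.

No symmetry is assumed here, and the proof does not rest on a list of solutions. It shows instead that two small nonzero overlaps are incompatible with stability. A refinement of this argument gives the degree of $Q_\beta$ to leading order.

**Theorem 1.2.** Let $\kappa=32/\pi^5$. Then

$$n(\beta)=(\kappa+o(1))\,\beta^2\ln^2\beta\qquad\text{as }\beta\to\infty\tag{1.5}$$

More precisely, given $\varepsilon>0$, the following hold for all sufficiently large $\beta$ and all $p$.

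(i) Every critical point of $\Phi$ of order larger than $(1+\varepsilon)\kappa\beta^2\ln^2\beta$ is a saddle point.

(ii) Every symmetric solution of odd order at most $(1-\varepsilon)\kappa\beta^2\ln^2\beta$ is a local minimum.

Moreover, the symmetric solutions of positive even order are saddle points for every $\beta>1$.

For comparison, Theorem 1.5 of ref. 3 gives stability for odd orders up to a constant times $\beta^2/\ln^2\beta$. The last assertion above is reported there as a numerical observation of ref. 4, and is proved there for $\beta$ near 1 and for large $\beta$.

We next return to the random function $\Phi_N$ and let $p$ grow with $N$. Its minimum value is asymptotically independent of $p$ whenever $p/N\to0$ [6, 7], and its minima near the stored patterns have been analyzed for small $p/N$ [8]. Those results do not describe the other local minima. Let $\mathcal E$ be the set of $\beta>1$ for which $\Phi$ has, for some $p$, a critical point whose Hessian is nonnegative and singular.

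**Theorem 1.3.** The set $\mathcal E$ has no accumulation point in $(1,\infty)$. For $\beta\notin\mathcal E$ there are $c,C>0$ such that, if $p\le cN^{1/3}$, the following holds with probability at least $1-C\exp(-cN^{1/3})$. The function $\Phi_N$ has exactly $Q_\beta(p)$ local minima. They are nondegenerate, and there is one within distance $CN^{-1/3}$ of each local minimum of $\Phi$.

Just beyond this range there are minima of a different kind, all of whose overlaps are small.

**Theorem 1.4.** For every $\beta>1$ there are $\alpha_0,c,C_0>0$ such that, if

$$C_0N^{1/3}(\ln N)^{2/3}\le p\le\alpha_0N\tag{1.6}$$

then, with probability tending to one as $N\to\infty$, the function $\Phi_N$ has a local minimum $x$ with $|x|\ge c$ and $\max_\mu|x_\mu|\le(p/N)^{1/4}$.

States without a macroscopic overlap are predicted by replica theory when $p$ is proportional to $N$ [9]. By Theorems 1.3 and 1.4, such minima of $\Phi_N$ first appear at $p=N^{1/3+o(1)}$. We leave open whether the logarithm in (1.6) is needed. The scale $N\approx p^3$ also occurs in independent component analysis, as the sample size required by online gradient descent on the $\ln\cosh$ contrast; see ref. 10.

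Theorems 1.1 and 1.2 are proved in Sections 2 and 3, Theorem 1.3 in Section 4, and Theorem 1.4 in Section 5.

## 2. THE ORDER OF A LOCAL MINIMUM

This section contains the proofs of Theorem 1.1 and of Theorem 1.2(i). The constants $c,C>0$ may change from line to line, and here they depend neither on $p$ nor on $\beta$.

With $X=x\cdot\zeta$, the gradient and the Hessian of $\Phi$ are

$$\nabla\Phi(x)=Tx-\mathbb E[\zeta\tanh X],\qquad H(x)=T\,\mathrm{Id}-\mathbb E[\zeta\zeta^{\top}\operatorname{sech}^2X]\tag{2.1}$$

Both are Lipschitz uniformly in $p$, since $\mathbb E|v\cdot\zeta|^3\le C|v|^3$. All diagonal entries of $H$ are equal to $h(x)=T-\mathbb E\operatorname{sech}^2X$. We call $x$ *semistable* if $\nabla\Phi(x)=0$ and $H(x)\ge0$. Every local minimum is semistable, and the origin is not.

Put $\rho(s)=\tanh s-s\operatorname{sech}^2s$. Then $Hx=\nabla\Phi+\mathbb E[\zeta\rho(X)]$, and

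$$\rho'(s)=2s\tanh s\operatorname{sech}^2s\ \ge\ 2\tanh^2s\operatorname{sech}^2s=\tfrac23\tanh's+\tfrac13\tanh'''s\tag{2.2}$$

At a critical point we have $T|x|^2=\mathbb E[X\tanh X]\le|x|$ and $x\cdot Hx=\mathbb E[X\rho(X)]$. Thus every nonzero critical point satisfies

$$|x|\le\beta,\qquad 0<x\cdot Hx\le T|x|^2\le\beta\tag{2.3}$$

In particular, it is a saddle point unless it is semistable.

**Proposition 2.1.** Let $1\le n<p$. A point $x\in\mathbb R^n$ is semistable, a local minimum, or a nondegenerate local minimum if and only if $(x,0)\in\mathbb R^p$ has the same property.

*Proof.* Each property is inherited by restriction. Conversely, let $x$ be semistable. Then $(x,0)$ is critical, with Hessian $H(x)\oplus h(x)\mathrm{Id}$. By (2.3) the nonnegative matrix $H(x)$ is not zero, so its trace $nh(x)$ is positive. This settles the first and third properties. Near $(x,0)$, the function $\Phi(x',x'')$ is even and convex in $x''$. Hence $\Phi(x',x'')\ge\Phi(x',0)$, which settles the second. ∎

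We now single out two nonzero coordinates of an arbitrary point $x$. Since $\Phi$ is invariant under permutations and sign changes, we may take them to be $x_1=a\ge x_2=b>0$. Set $u=a+b$, $v=a-b$, and

$$R=\sum_{\mu\ge3}x_\mu\zeta_\mu,\qquad g(s)=\mathbb E\tanh(s+R),\qquad k(s)=Ts-g(s)\tag{2.4}$$

The functions $g$ and $k$ are odd. Let $e_\mu$ be the standard basis vectors and $e_\pm=e_1\pm e_2$. Averaging over $\zeta_1,\zeta_2$ gives

$$\begin{aligned}e_+\cdot\nabla\Phi&=k(u),&\qquad e_+\cdot He_+&=2k'(u)\\ e_-\cdot\nabla\Phi&=k(v),&\qquad e_-\cdot He_-&=2k'(v)\end{aligned}\tag{2.5}$$

and $e_+\cdot Hx=k(u)+\mathbb E\rho(u+R)$. By (2.2), the odd function $\rho-\frac23\tanh-\frac13\tanh''$ is nondecreasing. Since $R$ is symmetric, its mean at $u+R$ is nonnegative. Therefore

$$e_+\cdot Hx\ \ge\ \tfrac23Tu+\tfrac13k(u)-\tfrac13k''(u)\tag{2.6}$$

The next proposition plays this off-diagonal entry of the Hessian against the diagonal entry $2k'(u)$.

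**Proposition 2.2.** There is an absolute constant $u_0>0$ such that, if $x$ is semistable and $u\le u_0$, then $g'\le2T$ on $[-u,u]$, and $M=\max_{|s|\le u}|g^{(5)}(s)|$ satisfies

$$\frac{T^3}{128u^2}\le M\le CT\tag{2.7}$$

*Proof.* We have $|g''|\le2g'$ and $|g^{(5)}|\le Cg'$, because these bounds hold for $\tanh$. By (2.5), $g'(u)\le T$. Hence $g'\le e^{4u}T\le2T$ on $[-u,u]$, and $M\le CT$.

The function $k$ has at least five zeros in $[-u,u]$, counted with multiplicity. If $v>0$, it vanishes at $0,\pm v,\pm u$. If $v=0$, it vanishes at $0,\pm u$, and $k'(0),k'(u)\ge0$. In that case either $0$ is a triple zero, or $\pm u$ are double zeros, or both derivatives are positive and $k$ changes sign in each of $(0,u)$ and $(-u,0)$.

By Rolle's theorem, each of the first four derivatives of $k$ vanishes somewhere in $[-u,u]$. Successive integration gives $|k''(u)|\le8u^3M$ and $|k'(u)|\le16u^4M$. If $u_0$ is small, (2.6) now yields $e_+\cdot Hx\ge Tu/2$. By the Cauchy–Schwarz inequality for $H$, together with (2.3),

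$$\tfrac14T^2u^2\le(e_+\cdot He_+)(x\cdot Hx)\le32u^4M\beta$$

This is the lower bound in (2.7). ∎

**Corollary 2.3.** Any two nonzero coordinates of a semistable point satisfy $|x_\mu|+|x_\nu|\ge cT$. The order of a semistable point is at most $1+C\beta^4$.

*Proof.* The first claim follows from (2.7) if $u\le u_0$, and from $T<1$ otherwise. So all nonzero coordinates but at most one have modulus at least $cT/2$, while $|x|\le\beta$. ∎

In order to count minima, we must also exclude continuous families. We use the following theorem of Ax [11]: if $r\ge1$ and the power series $z_1,\dots,z_r\in s\,\mathbb C[[s]]$ are linearly independent over $\mathbb Q$, then the field $\mathbb C(z_1,\dots,z_r,e^{z_1},\dots,e^{z_r})$ has transcendence degree at least $r+1$ over $\mathbb C$. It has been applied in the same way to Gaussian mixtures [12, 13]; ref. 12 attributes the idea to Wang.

**Proposition 2.4.** Fix $p$.

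(a) For every $\beta$, the function $\Phi$ has finitely many critical points.

(b) A compact interval in $(1,\infty)$ contains only finitely many $\beta$ for which $\Phi$ has a degenerate critical point.

*Proof.* Consider the pairs $(x,T)$ with $\nabla\Phi=0$, where in case (a) $T$ is fixed, and in case (b) $\det H=0$ and $\beta$ lies in the given interval. This set is compact and semianalytic. If it is infinite, it contains a nonconstant analytic arc $(x(s),T(s))$; see ref. 14.

Let $F=\mathbb C(e^{x_1},\dots,e^{x_p})$, a field of meromorphic germs in $s$. The function $T$ is algebraic over $F$, being either constant or, by (2.1), an eigenvalue of a matrix with entries in $F$. Again by (2.1), $Tx_\mu\in F$. So every $x_\mu$ is algebraic over $F$.

Let $r$ be the dimension of the rational span of the germs $x_\mu-x_\mu(0)$. The transcendence degree of $F$, and hence of $F(x_1,\dots,x_p)$, is at most $r$. Ax's theorem forces $r=0$. Then $x$ is constant, $F=\mathbb C$, and $T$ is constant, a contradiction. ∎

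*Proof of Theorem 1.1.* By Corollary 2.3, $n(\beta)$ is finite. Let $q_n$ be the number of local minima of order $n$ in $\mathbb R^n$, which is finite by Proposition 2.4. By Proposition 2.1, the number of local minima in $\mathbb R^p$ is

$$Q_\beta(p)=\sum_{n=1}^{n(\beta)}q_n\binom pn\tag{2.8}$$

and $q_{n(\beta)}>0$. ∎

The upper bound in (2.7) can be improved when there are many small coordinates, since they smooth the function $g$. For the rest of this section we fix $\varepsilon\in(0,1/2)$, let the constants depend on it, and put

$$a_*=(1-\varepsilon)\frac{\pi^2}{4\ln\beta}\tag{2.9}$$

**Proposition 2.5.** Let $Z=\sum a_l\zeta_l$ be a finite sum with $0<a_l\le a_*$ and $\sigma^2=\sum a_l^2\ge(\ln\beta)^{5/4}$. Put $\psi(y)=\mathbb E\operatorname{sech}^2(y+Z)$. If $\beta$ is large enough, depending only on $\varepsilon$, then for all real $y$,

$$|\psi^{(4)}(y)|\le C\Big(\frac{\ln^2\beta}{\sigma^4}+\frac1{\beta^2}\Big)\psi(y)+\frac C{\beta^3}\tag{2.10}$$

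*Proof.* We use Cramér's exponential tilting. The probability density $\psi/2$ has Laplace transform

$$\Lambda(z)=\frac{\pi z/2}{\sin(\pi z/2)}\prod_l\cosh(a_lz),\qquad|\operatorname{Re}z|<2$$

Let $\theta_0=3\sqrt{\ln\beta}/\sigma$, which tends to zero, and let $|\theta|\le\theta_0$. The tilted density $e^{\theta y}\psi(y)/(2\Lambda(\theta))$ has mean $m(\theta)=(\ln\Lambda)'(\theta)$, variance $m'(\theta)=(1+o(1))\sigma^2$, and characteristic function $\varphi(s)=\Lambda(\theta+is)/\Lambda(\theta)$. By Fourier inversion,

$$\psi^{(j)}(y)=\frac{\Lambda(\theta)e^{-\theta y}}\pi\int(-\theta-is)^j\varphi(s)e^{-isy}\,ds\tag{2.11}$$

Since $|\cosh(A+iB)|^2=\cosh^2A-\sin^2B$, we have

$$|\varphi(s)|\le C(1+|s|)e^{-\pi|s|/2}\exp\Big(-\frac14\sum_l\sin^2(a_ls)\Big)\tag{2.12}$$

Put $s_*=(1-\varepsilon/2)\pi/a_*$. For $|s|\le s_*$, (2.12) gives $|\varphi(s)|\le Ce^{-c\sigma^2s^2}$. For all $s$, Jensen's inequality bounds the last factor in (2.12) by

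$$\sum_l\frac{a_l^2}{\sigma^2}\exp\Big(-\frac{\sigma^2\sin^2(a_ls)}{4a_l^2}\Big)$$

Each exponential has period $\pi/a_l\ge1$, and its integral over a period is at most $C/\sigma$. So the sum has integral at most $C/\sigma$ over every unit interval. As $e^{-\pi s_*/2}\le\beta^{-2-\varepsilon}$, we obtain for large $\beta$

$$\int_{|s|>s_*}(1+s^4)|\varphi(s)|\,ds\le\frac1{\sigma\beta^2}\tag{2.13}$$

Consequently, for $j=4$ the integral in (2.11) has modulus at most $C\sigma^{-1}(\theta_0^4+\beta^{-2})$.

Suppose that $|y|\le m(\theta_0)$, and choose $\theta$ with $m(\theta)=y$. The tilted law is that of a sum of independent terms, one with bounded variance and the others bounded by 1. By the central limit theorem, $\varphi(s/\sigma)e^{-isy/\sigma}\to e^{-s^2/2}$ along any sequence of admissible data with $\beta\to\infty$. Dominated convergence and (2.13) show that for $j=0$ the integral in (2.11) equals $(\sqrt{2\pi}+o(1))/\sigma$. Dividing the two estimates gives (2.10).

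Suppose finally that $|y|>m(\theta_0)\ge0.9\,\sigma^2\theta_0$, and take $\theta=\theta_0\operatorname{sgn}y$. Since $\Lambda(\theta_0)\le Ce^{\sigma^2\theta_0^2/2}$, Eq. (2.11) gives $|\psi^{(4)}(y)|\le Ce^{-0.4\sigma^2\theta_0^2}\le C\beta^{-3}$. ∎

*Proof of Theorem 1.2(i).* Let $x$ be semistable and $\beta$ large. We count its nonzero coordinates in three ranges.

First, let $n_1=\lceil\beta^2(\ln\beta)^{3/2}\rceil$, and suppose that $n_1+2$ coordinates have modulus in $(0,a_*]$. Take the two smallest of them as $a$ and $b$, and let $Z$ be the part of $R$ formed by the other $n_1$. By Corollary 2.3, $u\ge cT$, so that $\sigma^2\ge n_1u^2/4\ge c(\ln\beta)^{3/2}$. We have $g'(s)=\mathbb E\psi(s+R-Z)$. Averaging (2.10) and using Proposition 2.2, we find

$$\frac1{128}\le\beta^3u^2M\le C\frac{\beta^2u^2\ln^2\beta}{\sigma^4}+Cu^2\le C\frac{\beta^4\ln^2\beta}{n_1^2}+Ca_*^2$$

The right side tends to zero, which is impossible. So at most $n_1+1$ coordinates lie in this range.

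Second, at most $\beta^2$ coordinates have modulus larger than 1, by (2.3).

Third, let $Z_1$ be the part of $X$ formed by the coordinates with $a_*<|x_\mu|\le1$, and let $\sigma_1^2$ be its variance. Multiplying the equations $\partial_\mu\Phi=0$ for these coordinates by $x_\mu$ and summing, we get

$$T\sigma_1^2=\mathbb E[Z_1\tanh X]\le\mathbb E|Z_1|$$

By the central limit theorem, $\mathbb E|Z_1|/\sigma_1\to\sqrt{2/\pi}$ as $\sigma_1\to\infty$. Hence $\sigma_1^2\le(2/\pi+o(1))\beta^2$, and the number of these coordinates is at most

$$\sigma_1^2/a_*^2\le(1-\varepsilon)^{-2}(\kappa+o(1))\beta^2\ln^2\beta$$

The first two ranges contribute $o(\beta^2\ln^2\beta)$, and $\varepsilon$ is arbitrary. ∎

## 3. THE STABILITY OF SYMMETRIC MIXTURES

Here we complete the proof of Theorem 1.2. By Theorem 1.3 of ref. 3, for each $n$ and $\beta>1$ there is a unique $b>0$ for which $x=(b,\dots,b)\in\mathbb R^n$ is critical. By Proposition 2.1, we may take $p=n$.

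The vector $x$ is an eigenvector of $H$, with positive eigenvalue by (2.3). This disposes of $n=1$. For $n\ge2$, symmetry and (2.5) show that $H$ acts on the orthogonal complement of $x$ as multiplication by $k'(0)$. Stability is therefore decided by the sign of $k'(0)$.

**Proposition 3.1.** Let $w(s)=s/(2\sinh(\pi s/2))$. For $n\ge2$,

$$k'(0)=-\frac1b\int_{-\infty}^\infty w(\theta/b)\cos^{n-2}\theta\,\Big(1-\frac{\sin2\theta}{2\theta}\Big)d\theta\tag{3.1}$$

In particular, $x$ is a saddle point if $n$ is even.

*Proof.* Since $\operatorname{sech}^2y=\int w(s)e^{isy}ds$, we have $g'(y)=\int w(s)\cos(sy)\cos^{n-2}(bs)\,ds$. The equation $k(2b)=0$ says that $T$ is the average of $g'$ over $[0,2b]$. Subtracting $g'(0)$ and substituting $\theta=bs$ gives (3.1). For even $n$ the integrand is positive almost everywhere. ∎

*Proof of Theorem 1.2(ii).* It suffices to show that every sequence of pairs $(\beta,n)$ with $\beta\to\infty$, $n$ odd, and $n\le(1-\varepsilon)\kappa\beta^2\ln^2\beta$ has a subsequence along which $x$ is a local minimum. For bounded $n$ this is Theorem 1.5 of ref. 3. So assume that $n\to\infty$.

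With $Y=n^{-1/2}\sum\zeta_\mu$ and $\sigma=b\sqrt n$, the critical point equation is $T\sigma=\mathbb E[Y\tanh(\sigma Y)]$. For bounded $\sigma$ the right side is at least $c\sigma$, so $T\to0$ forces $\sigma\to\infty$. The right side then tends to $\sqrt{2/\pi}$, and

$$Tb=(1+o(1))\sqrt{2/(\pi n)}\tag{3.2}$$

Suppose first that $b$ stays above some $b_0>0$. The variable $R/b$ takes only odd values, each with probability at most $(1+o(1))\sqrt{2/(\pi n)}$. Hence $g'(0)\le(1+o(1))T\,\Theta(b)$, where, by Poisson summation,

$$\Theta(b)=b\sum_{j\in2\mathbb Z+1}\operatorname{sech}^2(jb)=1+2\pi\sum_{j\ge1}(-1)^jw(\pi j/b)$$

Since $w$ is strictly decreasing on $(0,\infty)$, we have $\Theta<1$. Also, $\Theta$ is continuous and tends to 0 at infinity. Its supremum on $[b_0,\infty)$ is thus less than 1, and $k'(0)=T-g'(0)$ is eventually positive.

Suppose next that $b\to0$. Split the integral (3.1) into the intervals $|\theta-j\pi|\le\pi/2$. The interval $j=0$ contributes at most $Cn^{-3/2}$ to the integral, and the other even $j$ contribute at most $Cn^{-1/2}w(3\pi/(2b))$ in total. For odd $j$ the integrand is nonpositive, and on $[\pi-n^{-1/2},\pi]$ it is at most $-cw(\pi/b)$. Therefore

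$$b\sqrt n\,k'(0)\ge c\,w(\pi/b)-C\,w(3\pi/(2b))-C/n\tag{3.3}$$

The second term is negligible compared with the first. By (3.2), we have $n\ge\beta^2$ and

$$\frac{\pi^2}{2b}=(2+o(1))\frac{\sqrt{n/\kappa}}\beta\le(2+o(1))\sqrt{1-\varepsilon}\,\ln\beta$$

Hence $nw(\pi/b)\ge\beta^2e^{-\pi^2/(2b)}\to\infty$, and again $k'(0)$ is eventually positive. This proves (ii), and (1.5) follows from (i) and (ii). ∎

## 4. THE COUNT FOR RANDOM PATTERNS

From now on $\beta$ is fixed, and constants may depend on it. Transferring critical points by uniform estimates on gradients and Hessians is a standard method; see ref. 15. The difficulty here is that $\Phi$ has saddle points whose negative curvature is only of order $1/p$, as (3.1) shows. Proposition 4.3 below implies that an accuracy of this order is sufficient.

Let $H_N$ be the Hessian of $\Phi_N$, let $h_N(x)=T-N^{-1}\sum_i\operatorname{sech}^2(x\cdot\xi_i)$ be its diagonal entry, and put $\Sigma=N^{-1}\sum_i\xi_i\xi_i^\top$.

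**Proposition 4.1.** Let $p\le q\le N$. With probability at least $1-Ce^{-q}$, for all $|x|\le2\beta$,

$$\|\Sigma-\mathrm{Id}\|+|\Phi_N-\Phi|+|\nabla\Phi_N-\nabla\Phi|+|h_N-h|\le C\sqrt{q/N}\tag{4.1}$$

$$\|H_N-H\|\le C\big(\sqrt{q/N}+\sqrt p\,q/N\big)\tag{4.2}$$

*Proof.* Bernstein's inequality [16] states that if independent variables satisfy $\mathbb E|Y_i|^m\le m!A^2B^{m-2}$ for all $m\ge2$, then

$$\mathbb P\Big(\Big|\frac1N\sum_i(Y_i-\mathbb EY_i)\Big|>C\big(A\sqrt{s/N}+Bs/N\big)\Big)\le2e^{-s}\tag{4.3}$$

Consider the functions $(v\cdot\xi_i)^2$, $\ln\cosh(x\cdot\xi_i)$, $(v\cdot\xi_i)\tanh(x\cdot\xi_i)$, and $\operatorname{sech}^2(x\cdot\xi_i)$, on the set $|v|\le1$, $|x|\le2\beta$. Linear forms in $\xi_i$ are sub-Gaussian. Hence the increments of these functions between points at distance $d$ satisfy the moment condition with $A=B=Cd$. For $(v\cdot\xi_i)^2\operatorname{sech}^2(x\cdot\xi_i)$ it holds with $A=Cd$ and $B=C\sqrt p\,d$, as one sees by bounding all but two of the factors $|(x-x')\cdot\xi_i|$ by $\sqrt p\,d$.

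For $j\ge1$, choose $2^{-j}$-nets of cardinality at most $e^{Cjp}$, and link each point to a nearest point of the preceding net, starting from the origin. Apply (4.3), with $s=C'jq$, to every link of level $j$. Summing the errors and the probabilities over $j$ gives the assertion. ∎

The following is a version of Corollary 2.3 which tolerates errors.

**Proposition 4.2.** There is $\eta>0$, independent of $p$, with the following property. If $|x|\le2\beta$, $\delta>0$, and $H(x)\ge-\delta$, then at most one index $\mu$ satisfies

$$\delta/\eta\le x_\mu^2\le\eta^2,\qquad|\partial_\mu\Phi(x)|\le\eta|x_\mu|^3\tag{4.4}$$

*Proof.* Otherwise there is a sequence of examples with $\eta\to0$ and two such coordinates $a\ge b>0$. In the notation (2.4), write $k(s)=k_1s+k_3s^3+r(s)$. Here $|k_3|\le C$, and $|r^{(j)}(s)|\le C|s|^{5-j}$ for $j\le2$.

By (2.5), the two partial derivatives are $(k(u)\pm k(v))/2$. Divide them by $a^3$ and $a^2b$, respectively, and note that $|r(u)-r(v)|\le Ca^4b$. With $\theta=b/a$, we get

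$$k_1/a^2+k_3(1+3\theta^2)\to0,\qquad k_1/a^2+k_3(3+\theta^2)\to0\tag{4.5}$$

Along a subsequence, $(k_1/a^2,k_3,\theta)$ converges to a limit $(K_1,K_3,\theta_*)$. Since $k'(u),k'(v)\ge-\delta$ and $\delta=o(a^2)$, we also have $K_1+3K_3(1\pm\theta_*)^2\ge0$.

If $\theta_*<1$, then (4.5) gives $K_3=0$. If $\theta_*=1$, then $K_1=-4K_3$, and the two inequalities give $K_3=0$. In both cases $K_1=K_3=0$. Thus $k'(u)=o(u^2)$, while $k(u)$ and $k''(u)$ are $o(u)$.

By (2.5) and (2.6), the nonnegative matrix $\tilde H=H+\delta\,\mathrm{Id}$ satisfies

$$e_+\cdot\tilde Hx\ge(\tfrac23T-o(1))u,\qquad e_+\cdot\tilde He_+=o(u^2),\qquad x\cdot\tilde Hx\le C$$

This contradicts the Cauchy–Schwarz inequality. ∎

**Proposition 4.3.** For every $r>0$ there is $\varepsilon>0$, independent of $p$, such that every $x\in\mathbb R^p$ with $|x|\le2\beta$, $|\nabla\Phi(x)|\le\varepsilon/p$, and $H(x)\ge-\varepsilon/p$ lies within distance $r$ of a semistable point.

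*Proof.* Apply Proposition 4.2 with $\delta=\varepsilon/p$. The coordinates with $x_\mu^2<\delta/\eta$ contribute at most $\varepsilon/\eta$ to $|x|^2$. Those with $|\partial_\mu\Phi|>\eta|x_\mu|^3$ satisfy $\sum x_\mu^6\le(\delta/\eta)^2$, so by Hölder's inequality they contribute at most $(\varepsilon/\eta)^{2/3}$. All of the remaining coordinates but at most one exceed $\eta$ in modulus, and so they number at most $n_0=1+4\beta^2/\eta^2$.

Consider a sequence of counterexamples with $\varepsilon\to0$. After permuting coordinates and passing to a subsequence, we have $|x-(\bar x,0)|\to0$ for a fixed $\bar x\in\mathbb R^n$, where $1\le n\le\min(n_0,p)$. Since $\nabla\Phi$ and $H$ are Lipschitz uniformly in $p$, the point $\bar x$ is semistable. By Proposition 2.1, so is $(\bar x,0)$, a contradiction. ∎

*Proof of Theorem 1.3.* On a compact interval of $\beta$, Corollary 2.3 bounds the order of all semistable points. By Proposition 2.1, a single value of $p$ then suffices in the definition of $\mathcal E$. Proposition 2.4(b) gives the first assertion.

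Let $\beta\notin\mathcal E$. The semistable points are now exactly the local minima of $\Phi$. Up to symmetries and added zeros, there are finitely many of them. By the proof of Proposition 2.1, there are $\gamma>0$ and $r\in(0,1)$, independent of $p$, such that $H\ge2\gamma$ within distance $2r$ of each. In particular, the closed balls of radius $r$ about them are disjoint. Let $\varepsilon$ correspond to $r$ in Proposition 4.3.

Apply Proposition 4.1 with $q=cN^{1/3}$. The errors are at most $\delta=C\sqrt c\,N^{-1/3}$, and $\delta p\le Cc^{3/2}\le\varepsilon$ if $c$ is small. We may assume that $N$ is large, so that $\|\Sigma\|\le2$. Then $T|x|^2\le N^{-1}\sum|x\cdot\xi_i|\le2|x|$ at every critical point of $\Phi_N$. By Proposition 4.3, every local minimum of $\Phi_N$ lies in one of our $Q_\beta(p)$ balls.

On each ball we have $H_N\ge\gamma$, and at its center $|\nabla\Phi_N|\le\delta<\gamma r/2$. Hence the ball contains exactly one critical point of $\Phi_N$. It is a nondegenerate minimum, within distance $\delta/\gamma$ of the center. ∎

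**Remark.** The last paragraph only requires $\delta$ to be small. By (4.2), these $Q_\beta(p)$ minima therefore persist, with probability tending to one, for $p=o(N^{2/3})$. If (1.6) also holds, Theorem 1.4 supplies a further one. So the count in Theorem 1.3 fails if the exponent $1/3$ is increased.

## 5. THE DIFFUSE MINIMA

We prove Theorem 1.4 by showing that the minimum of $\Phi_N$ over a small cube is not attained on its boundary. The reason is that a coordinate which reaches the boundary can be spread over a block of coordinates, with a gain in free energy. Put

$$\alpha=p/N,\qquad t^2=\lambda\sqrt\alpha,\qquad\Delta=t^2\sqrt\alpha,\qquad J=\Big\lfloor\frac{t^2p}{800\beta^2}\Big\rfloor\tag{5.1}$$

The constants $c,C$ depend only on $\beta$. In this section, $o(1)$ denotes a quantity which can be made arbitrarily small by choosing first $\lambda\in(0,1)$ small, then $\alpha_0$ small, and then $C_0$ and $N$ large. By (1.6), $t^2p\ge\lambda C_0^{3/2}\ln N$. Thus $J$ is large, and each of $t^4$, $\alpha^2$, and $t/\sqrt N$ is $o(\Delta)$.

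Besides (4.3), we use three standard inequalities [16].

(T) A convex $L$-Lipschitz function of independent random signs, or of independent standard Gaussians, deviates from its mean by more than $s$ with probability at most $Ce^{-cs^2/L^2}$.

(B) A polynomial $P$ of degree at most two in independent random signs satisfies $\|P\|_m\le(m-1)\|P\|_2$ for $m\ge2$.

(S) If $M$ centered, jointly Gaussian variables have mutual $L^2$ distances at least $d$, then their expected maximum is at least $cd\sqrt{\ln M}$.

Given a set of $J$ coordinates, write $x=(y,z)$ with $y\in\mathbb R^J$, and correspondingly $\xi_i=(\omega_i,\xi_i')$. Define

$$\begin{aligned}\mathcal C&=\{y:|y-te_1|\le t/10\},\qquad\mathcal D=\{y\in[-t,t]^J:|y|\le2t\}\\ \mathcal K&=\{z\in[-t,t]^{p-J}:|z|\le2\beta,\ |h_N(0,z)|\le C_1\sqrt\alpha\}\end{aligned}\tag{5.2}$$

where $C_1$ is a large constant. The set $\mathcal K$ depends only on the $\xi_i'$.

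For each index $\mu$, fix $\lfloor p/J\rfloor$ disjoint sets of $J-1$ other indices. The index $\mu$ followed by one of these sets will be called a *block*. There are at most $p^2$ blocks.

**Proposition 5.1.** Assume (4.1) with $q=p$, and let $x$ minimize $\Phi_N$ on $[-t,t]^p$. Then $c\le|x|\le2\beta$. If $x$ lies on the boundary of the cube, then $x$ or $-x$ belongs to $\mathcal C\times\mathcal K$ for some block.

*Proof.* Shrinking $x$ keeps it in the cube, so $x\cdot\nabla\Phi_N(x)\le0$. As before, this gives $|x|\le2\beta$. The cube contains vectors $x'$ of every norm up to 1, and $\Phi(x')\le(T-1)|x'|^2/2+|x'|^4/4$. Hence $\Phi_N(x)\le-c$. Since $\Phi_N(x)\ge-2|x|$, we get $|x|\ge c$.

As $t^2p>4\beta^2$, some coordinate of $x$ lies in $(-t,t)$. The second derivative in that direction gives $h_N(x)\ge0$. On the other hand, Taylor's formula shows that $\partial_\mu\Phi(x)=x_\mu(h(x)+O(x_\mu^2))$, and thus

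$$0\ge x\cdot\nabla\Phi_N(x)\ge|x|^2(h(x)-Ct^2)-C\sqrt\alpha$$

Together with (4.1), these bounds give $|h(x)|\le C\sqrt\alpha$.

Suppose that $x_\mu=t$, after replacing $x$ by $-x$ if necessary. One of the sets attached to $\mu$ contributes at most $8\beta^2J/p\le t^2/100$ to $|x|^2$. For the corresponding block, $y\in\mathcal C$. Since $h$ is even in $y$, we have $|h(y,z)-h(0,z)|\le C|y|^2\le C\sqrt\alpha$. By (4.1), $z\in\mathcal K$. ∎

We now fix a block and condition on the $\xi_i'$, assuming that $\mathcal K$ is nonempty and that $\|N^{-1}\sum\xi_i'\xi_i'^\top\|\le2$. Put $\tau_i(z)=\tanh(z\cdot\xi_i')$ and

$$A(y,z)=-\Phi_N(0,z)-\tfrac12h_N(0,z)|y|^2$$

Let $G_1,\dots,G_N$ be independent standard Gaussian vectors in $\mathbb R^J$. For a nonempty compact subset $D$ of the ball $|y|\le2t$, define

$$\begin{aligned}V(D)&=\max_{D\times\mathcal K}\,[-\Phi_N(y,z)]\\ \Gamma(D,\gamma)&=\mathbb E\max_{D\times\mathcal K}\Big[A(y,z)+\frac\gamma N\sum_i\tau_i(z)\,y\cdot G_i\Big]\end{aligned}\tag{5.3}$$

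We compare these quantities by Lindeberg's method, applied to a smoothed maximum as in ref. 17. The usual additive error would be too large. We absorb it by a small change in the variance of the Gaussians.

**Proposition 5.2.** For fixed $\eta\in(0,1/2)$,

$$\Gamma(D,1-\eta)-o(\Delta)\le\mathbb EV(D)\le\Gamma(D,1+\eta)+o(\Delta)\tag{5.4}$$

*Proof.* Let $\mathcal N\subset D\times\mathcal K$ be an $\alpha^2$-net with $\ln|\mathcal N|\le Cp\ln(1/\alpha)$. The $N\times J$ matrices with rows $\omega_i$ or $G_i$ have expected norm at most $C\sqrt N$. So the functions maximized in (5.3) have Lipschitz constants of bounded expectation, and restricting to $\mathcal N$ changes the expected maxima by $O(\alpha^2)=o(\Delta)$.

With $s_i=y\cdot\omega_i$, write

$$\ln\cosh(z\cdot\xi_i'+s_i)=\ln\cosh(z\cdot\xi_i')+\tau_is_i+\tfrac12(1-\tau_i^2)s_i^2+r_i$$

In terms of the centered polynomial $P(v,\omega)=v\cdot\omega-\frac12[(v\cdot\omega)^2-|v|^2]$, we then have

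$$-\Phi_N(y,z)=A(y,z)+\frac1N\sum_iP(\tau_iy,\omega_i)+\frac1{2N}\sum_i(s_i^2-|y|^2)+\frac1N\sum_ir_i\tag{5.5}$$

By the covariance estimate in (4.1), applied in dimension $J$, the third term has expected maximum modulus at most $Ct^2\sqrt{J/N}\le Ct\Delta$.

For the last term, note that $|r_i|\le C\min(|s_i|^3,s_i^2)$. Hence $\mathbb E|r_i|^m\le C^m\mathbb E|s_i|^{2m+2}\le m!\,C^mt^{2m+2}$ for $m\ge2$. Also $|\mathbb Er_i|\le Ct^4$, because $\mathbb Es_i^3=0$. By (4.3), the expected maximum modulus of this term over $\mathcal N$ is at most

$$C\Big(t^4+t^3\sqrt{\alpha\ln(1/\alpha)}+t^2\alpha\ln(1/\alpha)\Big)=o(\Delta)$$

We may therefore keep only the first two terms of (5.5).

Put $L=t^{-1/2}$, and replace each maximum $\max_{\mathcal N}F$ by $(LN)^{-1}\ln\sum_{\mathcal N}e^{LNF}$. The error is at most $C\alpha\ln(1/\alpha)/L=o(\Delta)$.

Let $\langle\cdot\rangle$ denote the average for any fixed probability measure on vectors $v$ with $|v|\le2t$, and let $\mathcal V=\langle|v-\langle v\rangle|^2\rangle$. We claim that, uniformly in this measure and in $\gamma\in[1/2,3/2]$,

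$$\begin{aligned}\mathbb E\ln\langle e^{LP(v,\omega)}\rangle&=(1+O(Lt))\,L^2\mathcal V/2\\ \mathbb E\ln\langle e^{L\gamma v\cdot G}\rangle&=(1+O(Lt))\,\gamma^2L^2\mathcal V/2\end{aligned}\tag{5.6}$$

Granting this, replace $P(\tau_iy,\omega_i)$ by $\gamma\tau_iy\cdot G_i$ for one site $i$ at a time. At each step, apply (5.6) to the law of $v=\tau_i(z)y$ under the weights $e^{LNF}$, with the $i$th summand omitted from $F$. Since $Lt=o(1)$, no step decreases the expectation when $\gamma=1+\eta$, and no step increases it when $\gamma=1-\eta$. This gives (5.4).

To prove (5.6), put $\tilde P=P-\langle P\rangle$ and $d(v)^2=|v-\langle v\rangle|^2+\mathcal V$. Then $d(v)\le4t$ and $\langle d^2\rangle=2\mathcal V$. The polynomial $\tilde P$ is the sum of $(v-\langle v\rangle)\cdot\omega$ and a centered quadratic form, orthogonal to it, whose matrix has Hilbert–Schmidt norm at most $2t\,d(v)$. Hence

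$$\mathbb E\langle\tilde P^2\rangle=(1+O(t^2))\mathcal V,\qquad\|\tilde P\|_m\le Cm\,d(v)$$

where the second bound uses (B). Let $Y=\langle e^{L\tilde P}\rangle-1=\langle e^{L\tilde P}-1-L\tilde P\rangle\ge0$. Expanding the exponential, we obtain

$$\mathbb EY=\tfrac12L^2\,\mathbb E\langle\tilde P^2\rangle+O(L^3t\mathcal V),\qquad\mathbb EY^2=O(L^4t^2\mathcal V)$$

Since $Y-Y^2/2\le\ln(1+Y)\le Y$ and $\mathbb E\langle P\rangle=0$, the first line of (5.6) follows. The second line follows from the same computation, with Gaussian moments and no quadratic part. ∎

The Gaussian problem is invariant under rotations of $y$. The set $\mathcal D$ contains exponentially many rotated copies of $\mathcal C$, and the best of them does better than a typical one.

**Proposition 5.3.** There are $\eta\in(0,1/2)$ and $c>0$, depending only on $\beta$, such that

$$\Gamma(\mathcal D,1-\eta)\ge\Gamma(\mathcal C,1+\eta)+c\Delta\tag{5.7}$$

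*Proof.* A random choice produces $M\ge e^{cJ}$ vectors $w_l\in\{\pm J^{-1/2}\}^J$ with $|w_l\cdot w_m|\le1/2$ for $l\ne m$. Let $\mathcal C_l$ be the closed ball of radius $t/10$ about $tw_l$. Then $\theta\mathcal C_l\subset\mathcal D$ for $1\le\theta\le3/2$.

For a small constant $s>0$, put $\eta=s^2$, and define $\theta>1$ by $\theta^2(1-\eta)^2=(1+\eta)^2+s^2$. Then $\theta^2-1\le Cs^2$, and we can write

$$\theta(1-\eta)G_i=(1+\eta)G_i'+sG_i''$$

with independent standard Gaussian vectors $G_i',G_i''$.

Let $U_l$ be the maximum which defines $\Gamma(\mathcal C_l,1+\eta)$, computed with $G'$. Choose a maximizer $(y_l,z_l)$ as a measurable function of $G'$. By rotation invariance, $\mathbb EU_l=\Gamma_0:=\Gamma(\mathcal C,1+\eta)$, and by (T), $\mathbb E|U_l-\Gamma_0|\le Ct/\sqrt N$. Using the points $(\theta y_l,z_l)$ in (5.3), together with the bound on $h_N$ in (5.2), we obtain

$$\Gamma(\mathcal D,1-\eta)\ge\mathbb E\max_l\,(U_l+sW_l)-Cs^2\Delta,\qquad W_l=\frac1N\sum_i\tau_i(z_l)\,y_l\cdot G_i''\tag{5.8}$$

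Given $G'$, the $W_l$ are centered and jointly Gaussian. For $z\in\mathcal K$ we have $N^{-1}\sum\tau_i(z)^2=1-T+h_N(0,z)\ge c$. For $l\ne m$, the distance from $y_l$ to the line $\mathbb Ry_m$ is at least $ct$. Hence the conditional variance of $W_l-W_m$ is

$$\frac1{N^2}\sum_i|\tau_i(z_l)y_l-\tau_i(z_m)y_m|^2\ge\frac{ct^2}N$$

Let $\bar U=M^{-1}\sum_l|U_l-\Gamma_0|$. At least half of the indices satisfy $U_l\ge\Gamma_0-2\bar U$, and this set of indices is determined by $G'$. By (S), the conditional expectation of the maximum of $W_l$ over this set is at least $ct\sqrt{J/N}\ge c\Delta$. Thus (5.8) gives

$$\Gamma(\mathcal D,1-\eta)\ge\Gamma_0+(cs-Cs^2)\Delta-Ct/\sqrt N$$

The assertion follows by fixing $s$ small enough. ∎

*Proof of Theorem 1.4.* Fix a block and condition as above. By Propositions 5.2 and 5.3, $\mathbb EV(\mathcal D)\ge\mathbb EV(\mathcal C)+c\Delta$. Both $V(\mathcal C)$ and $V(\mathcal D)$ are convex functions of $(\omega_1,\dots,\omega_N)$, with Lipschitz constant $2t/\sqrt N$. By (T),

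$$\mathbb P\big(V(\mathcal C)\ge V(\mathcal D)\big)\le Ce^{-cN\Delta^2/t^2}=Ce^{-ct^2p}\le CN^{-3}\tag{5.9}$$

provided that $C_0$ is large.

Suppose that (4.1) holds with $q=p$, and that a minimizer $x$ of $\Phi_N$ on $[-t,t]^p$ lies on the boundary. For the block given by Proposition 5.1, our assumptions on the $\xi_i'$ are satisfied. Since $\mathcal D\times\mathcal K$ is contained in the cube,

$$V(\mathcal C)\ge-\Phi_N(x)\ge V(\mathcal D)$$

By (5.9) and a union bound over the blocks, this happens with probability at most $Cp^2N^{-3}$.

Thus, with probability at least $1-Ce^{-p}-C/N$, the minimizer lies in the interior of the cube and is a local minimum of $\Phi_N$. It satisfies $|x|\ge c$ by Proposition 5.1, and $\max_\mu|x_\mu|\le t\le(p/N)^{1/4}$. ∎

## REFERENCES

1. J. J. Hopfield, Neural networks and physical systems with emergent collective computational abilities, *Proc. Natl. Acad. Sci. USA* **79**:2554 (1982).
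2. D. Grensing and R. Kühn, Random-site spin-glass models, *J. Phys. A* **19**:L1153 (1986).
3. H. Koch and J. Piasko, Some rigorous results on the Hopfield neural network model, *J. Stat. Phys.* **55**:903 (1989).
4. D. J. Amit, H. Gutfreund, and H. Sompolinsky, Spin-glass models of neural networks, *Phys. Rev. A* **32**:1007 (1985).
5. V. Gayrard, Mixed memories in Hopfield networks, arXiv:2504.04879 (2025).
6. H. Koch, A free energy bound for the Hopfield model, *J. Phys. A* **26**:L353 (1993).
7. M. Shcherbina and B. Tirozzi, The free energy of a class of Hopfield models, *J. Stat. Phys.* **72**:113 (1993).
8. A. Bovier and V. Gayrard, The retrieval phase of the Hopfield model: A rigorous analysis of the overlap distribution, *Probab. Theory Relat. Fields* **107**:61 (1997); Hopfield models as generalized random mean field models, arXiv:cond-mat/9607103 (1996).
9. D. J. Amit, H. Gutfreund, and H. Sompolinsky, Statistical mechanics of neural networks near saturation, *Ann. Phys.* **173**:30 (1987).
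10. F. Ricci, L. Bardone, and S. Goldt, Feature learning from non-Gaussian inputs: The case of independent component analysis in high dimensions, arXiv:2503.23896 (2025).
11. J. Ax, On Schanuel's conjectures, *Ann. Math.* **93**:252 (1971).
12. A. Okuno, Unconditional finiteness of the number of critical points of Gaussian mixture densities, arXiv:2608.30334 (2026).
13. C. Améndola and J. I. Rodriguez, A ridgeline correspondence criterion: The number of modes of a Gaussian mixture is finite, arXiv:2608.28558 (2026).
14. E. Bierstone and P. D. Milman, Semianalytic and subanalytic sets, *Publ. Math. IHÉS* **67**:5 (1988).
15. S. Mei, Y. Bai, and A. Montanari, The landscape of empirical risk for nonconvex losses, *Ann. Stat.* **46**:2747 (2018).
16. S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013).
17. S. Chatterjee, A simple invariance theorem, arXiv:math/0508213 (2005).
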